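# Tractable Priors for Multitask Learning with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a forecaster that faces $K$ online prediction tasks with $N$ experts and competes with the best assignment of tasks to a pool of $m$ experts. Exponential weighting of these assignments has optimal regret, but it is hard to compute. We ask how well exponential weighting can do with *any* prior whose posterior can be sampled in polynomial time. Let $m\ln N\le K\le N\le \mathrm{poly}(m)$, so that the optimal log-loss regret per task is $\ln m+O(1)$. Among priors that treat tasks and experts symmetrically, we show that the best regret per task is
$$\ln\min\{Nm/K,\ \sqrt{Nm}\}\pm O(\ln\ln K),$$
unless NP = RP. One term is attained by log-concave sampling and the other by a Markov chain on matchings, and the two savings cannot be combined. Under the same assumption, we also show that no tractable prior, symmetric or not, is always within a constant factor of the optimal bound.

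## 1 Introduction

In prediction with expert advice, a forecaster repeatedly combines the predictions of $N$ experts and tries to lose little more than the best of them [1]. Abernethy, Bartlett and Rakhlin [2] introduced a version in which each round belongs to one of $K$ related tasks. The comparator may use a different expert on each task, but only $m$ experts overall. Treating each such assignment as a *hyperexpert* and running exponential weights gives regret of order $K\ln m+m\ln(N/m)$. They showed that the predictions of this forecaster are as hard to compute as a permanent, and proposed a Markov chain to approximate them. They also asked whether the techniques that approximate the permanent [3] could give provable convergence.

Koolen, Adamskiy and Warmuth [4] later gave an efficient forecaster with log-loss regret at most $K\ln m+m\ln(N/m)+K$, for any order of the tasks; see [5] for extensions. It averages "specialists" that defer to the forecaster itself while they sleep. It does not place a fixed prior on hyperexperts.

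This leaves a natural question. The hardness in [2] concerns two particular priors, and the usual remedy for an intractable prior is to design a better one [6]. *What is the least regret of a prior whose posterior can be sampled efficiently?* As we shall see, this is also the price of asking that an efficient forecaster's total loss be determined by the experts' total losses on each task, whatever the order of the rounds.

The contribution of this paper is an answer for exchangeable priors. We first analyze two tractable priors, whose regrets per task are about $\ln(Nm/K)$ and $\ln\sqrt{Nm}$. We then prove that no tractable exchangeable prior improves substantially on the better of the two. In particular, the optimal method changes at $K=\sqrt{Nm}$. The main step shows that once a prior rewards pairs of tasks for sharing an expert, those pairs can be used to break up larger groups at half the usual cost.

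The closest earlier hardness results we know are those of Sontag and Roy [7] for latent Dirichlet allocation. They prove NP-hardness of MAP inference by packing reductions, and of sampling for extremely small Dirichlet parameters. Our reduction must work without knowing the prior. The boundary between groups of two and three is classical in the theory of graph factors [8]. Ruling out every substitute for a hard optimization domain is a theme of the work on maximal-in-range mechanisms [9].

Section 2 defines the problem and states the main theorem. Section 3 gives the two priors, and Section 4 the matching lower bound. Section 5 treats priors without symmetry. The longer proofs are in Appendix A.

## 2 Formal Setting

On round $t$ the forecaster learns a task $\kappa(t)\in[K]$ and the experts' predictions $f^t\in[0,1]^N$. It predicts $\hat p^t\in[0,1]$ and then sees an outcome in $\{0,1\}$. We use the log loss. Let $L_{k,i}$ be the cumulative loss of expert $i$ on task $k$, and let $W$ be the matrix with entries $w_{k,i}=e^{-L_{k,i}}$. Every $W\in[0,1]^{K\times N}$ can arise after $K$ rounds.

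A hyperexpert is a map $\pi:[K]\to[N]$, with weight $w(\pi)=\prod_k w_{k,\pi(k)}$. The comparator class $\mathcal H_m$ consists of the maps that use at most $m$ experts. We write $h_i=|\pi^{-1}(i)|$ and call the nonempty sets $\pi^{-1}(i)$ the *classes* of $\pi$. Classes of size one and two are *singletons* and *pairs*. The *type* of $\pi$ is the multiset of its class sizes.

### 2.1 Priors on Hyperexperts

A prior $P$ on $[N]^K$ has posterior
$$P_W(\pi)=\frac{P(\pi)w(\pi)}{Z_P(W)},\qquad Z_P(W)=\sum_\pi P(\pi)w(\pi).$$
Its forecaster predicts the posterior mean of $f^t_{\pi(\kappa(t))}$ and has cumulative loss $-\ln Z_P(W)$. Its worst-case regret against $\mathcal H_m$ is therefore
$$R(P)=\max_{\pi\in\mathcal H_m}\ln\frac1{P(\pi)},$$
attained when $W$ is the indicator matrix of a maximizing $\pi$. The prior is free to put mass outside $\mathcal H_m$. The least possible value of $R(P)$ is $\ln|\mathcal H_m|$, which lies between $K\ln m$ and $K\ln m+m\ln N$.

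We call $P$ *exchangeable* if $P(\pi)$ depends only on the type of $\pi$. Examples are the two priors of [2], all symmetric Dirichlet mixtures, and Chinese restaurant priors with a uniform base measure.

**Proposition 1.** *A deterministic forecaster whose cumulative loss is a function of $W$ is the forecaster of some prior. If this function is unchanged by renaming tasks and experts, the prior is exchangeable.*

*Proof.* Write the loss as $-\ln Z(W)$. The two outcomes of a round split one row of $W$ into two arbitrary nonnegative summands, and the forecaster's probabilities for these outcomes add to one. Thus $Z$ is nonnegative and additive in each row, hence linear in each row. Its coefficients are its values at indicator matrices, and they sum to its initial value, which is one. □

**Definition 1.** *A family of priors is* tractable *if one randomized algorithm, given $m$, a nonnegative rational $W$ with $Z_P(W)>0$, and $\epsilon>0$, samples within total variation distance $\epsilon$ of $P_W$ in time polynomial in the input size and $1/\epsilon$.*

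Tractability is equivalent to approximating the predictions to inverse-polynomial accuracy. Samples give such approximations by averaging. Conversely, the prediction on an indicator vector $f^t$ is a posterior marginal, so approximate predictions let us sample $\pi$ one coordinate at a time. If $\tilde p\in[0,1]$ is within $\zeta$ of the exact prediction, then $(\tilde p+\zeta)/(1+2\zeta)$ loses at most $2\zeta$ more. Taking $\zeta=t^{-2}$ adds only a constant to the regret.

### 2.2 The Price of Tractability

**Theorem 1.** *Fix $a$. Let $K=K(m)$ and $N=N(m)$ be computable in time polynomial in $m$, with $m\le K\le N\le m^a$. Put*
$$N_*=\min\{Nm/K,\ \sqrt{Nm}\}.$$

*(i) Some tractable family of exchangeable priors has*
$$R(P)\le K\ln N_*+2K+\tfrac m2\ln(N/m).$$

*(ii) Unless NP = RP, every tractable family of exchangeable priors has*
$$R(P)\ge K\ln N_*-CK\ln\ln K$$
*for infinitely many $m$, where $C$ is an absolute constant.*

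For example, take $K=m^3$ and $N=m^5$. To first order, the ideal forecaster and that of [4] pay $\ln m$ per task, and treating the tasks as unrelated costs $5\ln m$. The best tractable exchangeable prior pays $3\ln m$.

## 3 Two Tractable Priors

Part (i) of Theorem 1 follows by choosing the better of the two priors below. Both are exchangeable.

### 3.1 The Flat Prior

Draw $q$ uniformly from the simplex on $[N]$, and draw each $\pi(k)$ independently from $q$. This is the prior behind Cover's universal portfolio [10]. Writing $w_k$ for row $k$, the posterior density of $q$ is proportional to $\prod_k\langle w_k,q\rangle$. It is log-concave and can be sampled in polynomial time [11, 12]. Given $q$, we choose $\pi(k)=i$ with probability proportional to $w_{k,i}q_i$.

For $\pi\in\mathcal H_m$ and $K\le N$,
$$\frac1{P(\pi)}=\binom{N+K-1}{K}\frac{K!}{\prod_i h_i!}\le\Big(\frac{2eN}{K}\Big)^K m^K .$$
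Hence $R(P)\le K\ln(Nm/K)+2K$.

### 3.2 The Pairing Prior

Draw a matching $\mu$ on the tasks, not necessarily perfect, with probability proportional to $K^{-|\mu|}$. Give each edge of $\mu$, and each unmatched task, an independent uniformly random expert.

**Proposition 2.** *The pairing prior is tractable, and*
$$R(P)\le \tfrac K2\ln(Nm)+\tfrac32K+\tfrac m2\ln(N/m).$$

*Proof.* The posterior probability of $\mu$ is proportional to $\prod_{\{k,l\}\in\mu}c_{kl}$, where
$$c_{kl}=\frac NK\cdot\frac{\langle w_k,w_l\rangle}{\|w_k\|_1\|w_l\|_1}\le N .$$
The chain of Jerrum and Sinclair [13] samples such a matching in time polynomial in the size of the graph, the largest edge weight and $\ln(1/\epsilon)$. Given $\mu$, the experts are independent and easy to sample.

The prior's normalizing constant is at most $\sum_j (K^2/2)^j/(j!K^j)=e^{K/2}$. Fix $\pi\in\mathcal H_m$, and put $j_i=\lfloor h_i/2\rfloor$ and $j=\sum_i j_i\ge(K-m)/2$. At least $\prod_i j_i!\ge j!/m^j$ matchings of size $j$ lie within the classes of $\pi$. Each produces $\pi$ with probability $N^{-(K-j)}$. Therefore
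$$\ln\frac1{P(\pi)}\le\frac K2+j\ln\frac{eK}{j}+j\ln m+(K-j)\ln N .$$
The second term is at most $K$, and the lower bound on $j$ finishes the proof. □

Beyond the unavoidable $\ln m$, the flat prior pays $\ln(N/K)$ per task, and the pairing prior pays $\frac12\ln(N/m)$. One might hope to pay $\frac12\ln(N/K)$ by drawing the expert of each edge from a flat $q$. We now show that no exchangeable prior achieves this tractably.

## 4 Hardness Results

We reduce from three-dimensional matching. An instance has three disjoint sets of $n$ elements and a set $E$ of triples, each containing one element of each set. Petrank [14] proved the following for some constants $B$ and $\delta\in(0,1)$. When every element lies in at most $B$ triples, it is NP-hard to distinguish instances with $n$ disjoint triples from those with at most $(1-\delta)n$. We may assume $n\le|E|\le Bn$.

Suppose a tractable exchangeable family violates part (ii) for all large $m$. Then $R(P)\le K\ln N$. Also $N\ge2K$, because $R(P)\ge K\ln m$. Every hyperexpert thus leaves at least $K$ experts unused, and we call these *fresh*. Put
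$$m=n^4,\quad D=\lceil K/m\rceil,\quad \lambda=\ln K,\quad \Delta=n^2D,\quad A=44(B+2)/\delta .$$
We take $n$ sufficiently large throughout. Note that $\Delta\le 2K/n^2$ and $\lambda\le\ln N\le4a\ln n$.

The reduction starts from a hyperexpert in $\mathcal H_m$ and repeatedly asks the sampler to rearrange some of its classes. Each answer either reveals a large matching or makes progress toward a hyperexpert with small classes and large prior probability. There are too many hyperexperts with small classes for this to continue to the end. In the analysis we assume that the instance has a perfect matching.

### 4.1 Comparing with a Reference Weight

Each matrix we construct gives every element a *block* of tasks and every triple a fresh expert. The blocks are disjoint. A triple *wins* under a hyperexpert $\sigma$ if its expert receives more than half of each of its three blocks. Winning triples are disjoint, and we call $\sigma$ *successful* if more than $(1-\delta)n$ triples win.

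**Definition 2.** *Let $F$ be a positive function of the type. A matrix $W$ is an $F$-test for $\pi$ if some set $Y$ of hyperexperts of the same type as $\pi$ has total weight $w(Y)>0$ and*
$$\sum_{\sigma\text{ unsuccessful}}F(\sigma)w(\sigma)\le e^{-n}F(\pi)\,w(Y).\tag{1}$$

This condition does not involve the prior, and the reduction never needs to find $Y$.

**Lemma 1.** *Let $W$ be an $F$-test for $\pi$, with $P(\pi)>0$. With probability at least $1-2e^{-n}$, a sample $\sigma\sim P_W$ is successful or satisfies $P(\sigma)/F(\sigma)\ge2P(\pi)/F(\pi)$.*

*Proof.* Exchangeability gives $Z_P(W)\ge P(\pi)w(Y)$. By (1), the hyperexperts with neither property contribute at most $2e^{-n}P(\pi)w(Y)$ to $Z_P(W)$. □

We will draw polynomially many samples. With a small enough inverse-polynomial $\epsilon$, there is probability at least $2/3$ that all of them have positive weight and satisfy Lemma 1. The statements below refer to this event.

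### 4.2 Breaking Up Classes

Every hyperexpert we encounter will have classes of size at most $D$. The first procedure breaks up a class of size $h$ at a cost of about $h\ln h$ in log probability. This is what the flat prior itself would charge.

**Lemma 2.** *Let $U$ be a union of classes of $\pi$, and suppose $\ln(1/P(\pi))=O(K\ln N)$. With $O(K\ln N)$ samples we obtain either a successful sample or a hyperexpert $\pi'$ with the following properties. The classes outside $U$ are unchanged, all but $\Delta$ tasks of $U$ lie in singletons or pairs, and*
$$\ln P(\pi')\ge\ln P(\pi)-\sum_{\text{classes of }\pi\text{ in }U}h_i\ln h_i-A|U|\ln(1+\lambda).$$

Lemma 2 alone would leave room for the hybrid prior suggested above. To exclude it, we must halve the cost for tasks that end in pairs. The reason this is possible is a count. An expert can recruit $h$ tasks from a large supply of $M$ pairs in about $M^{h/2}/(h/2)!$ ways, and $\ln (h/2)!$ is about $\frac12h\ln h$. We therefore create a small supply of pairs at the full cost, and then reuse it.

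The following reference weight does the accounting. Let $\nu_1(\pi)$ and $\nu_2(\pi)$ count singletons and pairs. Define
$$\varphi(h)=\Big(\frac12+\frac1\lambda\Big)h\ln h+\frac{Ah^2}{D},\qquad r=\frac12\ln D+(A+1)\ln(1+\lambda),$$
with $\varphi(0)=0$. Let $\Gamma(0)=0$, and let $\Gamma'$ equal $2r$ on $[0,K/\lambda]$, decrease linearly to zero on $[K/\lambda,2K/\lambda]$, and vanish afterwards. Since $r\le\lambda$, we have $0\le\Gamma\le3K$, and $\Gamma'$ is $(2\lambda^2/K)$-Lipschitz. Put
$$\ln F(\pi)=\sum_i\varphi(h_i)-(r+5\ln\lambda)\,\nu_1(\pi)-\Gamma(\nu_2(\pi)).\tag{2}$$
Call a class *large* if it has at least $\lambda^4$ tasks.

**Lemma 3.** *Suppose at least $K/\lambda^2$ tasks lie in large classes of $\pi$, and $\ln(1/P(\pi))=O(K\ln N)$. With $O(K\ln N)$ samples we obtain either a successful sample or a hyperexpert $\pi'$ with $P(\pi')/F(\pi')\ge2P(\pi)/F(\pi)$.*

Both procedures run in polynomial time and keep all class sizes at most $D$.

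### 4.3 The Reduction

**Algorithm 1** Finding a large matching with a posterior sampler

1. Let $\pi=\pi_0\in\mathcal H_m$ have classes of size at most $D$.
2. While at least $K/\lambda^2$ tasks lie in large classes, update $\pi$ by Lemma 3.
3. Apply Lemma 2 to the union of the classes of size at least three.
4. Accept if any sample was successful, and reject otherwise.

*Proof (of Theorem 1(ii)).* The quantity $\ln(P/F)$ starts above $-O(K\ln N)$, and $\ln F\ge-O(K\lambda)$ everywhere. So the loop runs $O(K\ln N)$ times, and the hypothesis on $P(\pi)$ in both lemmas holds throughout. We stop the algorithm at the first successful sample, or once it exceeds the resulting polynomial time bound.

Suppose no sample is successful. Let $\pi$ be the result of step 2 and $\pi'$ that of step 3, and let $\nu_1,\nu_2$ refer to $\pi'$. Then $\nu_1\ge\nu_1(\pi)$, so (2) gives
$$\ln F(\pi_0)\le\tfrac K2\ln D+O(K),\qquad \ln F(\pi)\ge-\tfrac{\nu_1}2\ln D-O(K\ln\lambda).$$
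Step 2 does not decrease $P/F$. Step 3 decreases $\ln P$ by only $O(K\ln\lambda)$, because $\sum_i h_i\ln h_i\le4K\ln\lambda+K/\lambda$ at that point. Hence
$$\ln P(\pi')\ge\ln P(\pi_0)-\frac{K+\nu_1}{2}\ln D-O(K\ln\lambda).\tag{3}$$

We now count the hyperexperts of the same type as $\pi'$. Its singletons and pairs hold $K_1=\nu_1+2\nu_2\ge K-\Delta$ tasks. These can be divided into $\nu_1$ singletons and $\nu_2$ pairs in
$$\frac{K_1!}{\nu_1!\,\nu_2!\,2^{\nu_2}}\ge (K_1/e^2)^{\nu_2}$$
ways, and then given distinct unused experts in at least $(N/2)^{\nu_1+\nu_2}$ ways. All the resulting hyperexperts have the same prior probability, so
$$\ln\frac1{P(\pi')}\ge\nu_1\ln N+\nu_2\ln(NK)-O(K).$$
Combining this with (3), and using $D\le2K/m$ and $\Delta\ln N=o(K)$, we get
$$R(P)\ge\nu_1\ln\frac{Nm}{K}+2\nu_2\ln\sqrt{Nm}-O(K\ln\lambda)\ge K\ln N_*-O(K\ln\lambda).$$
The implied constant depends only on $B$ and $\delta$. For large $C$ this contradicts our supposition.

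Algorithm 1 therefore accepts an instance with a perfect matching with probability at least $2/3$. On any instance, it accepts only after seeing more than $(1-\delta)n$ disjoint triples. Hence NP = RP. □

## 5 Priors without Symmetry

For arbitrary priors we prove a weaker statement. It still shows that no Markov chain for the posterior of any prior can supply the guarantee sought in [2].

**Theorem 2.** *Suppose a tractable family, defined for all $m\le K\le N$, has $R(P)\le c\,(K\ln m+m\ln N)$ for a constant $c$. Then NP = RP.*

*Proof.* Set cover with sets of size at most $d$ is NP-hard to approximate within $\ln d-O(\ln\ln d)$ [15]. Take an instance with universe $[K]$, $n$ sets and optimum $m$, so that $K\le dm$. We can try every value of $m$. Put $N=(2nK)^d$, with $d\ge2$. Then $R(P)\le2cm\ln N$.

Assign the sets to distinct uniformly random experts. Let $w_{k,i}=1$ if expert $i$ carries a set containing $k$, and let $w_{k,i}=0$ otherwise. An optimal cover gives $Z_P(W)\ge N^{-2cm}$. A fixed $\pi$ that uses at least $4cm+2$ experts has nonzero weight with probability at most $(n/N)^{4cm+2}\le N^{-2cm-1}$. The expected posterior mass of all such $\pi$ is thus at most $1/N$.

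With high probability, a sample therefore gives a cover of size at most $(4c+2)m$. For a large constant $d$ this puts NP in BPP, and so NP = RP. □

## 6 Conclusion

We end with two open problems. Our tight lower bound uses exchangeability, both to place the unknown matching inside the current hyperexpert and in the final count. Does the same formula hold for arbitrary priors, or can one do better by treating tasks asymmetrically?

Also, for $K\ge m\ln N$ the two bounds in Theorem 1 differ by $O(\ln\ln K)$ per task. Can this be reduced to a constant?

## A Proofs

A *band* is a collection of $n$ classes whose sizes $s_1,\dots,s_n$ lie in $[(1-1/n)s,\,s]$, where $s=\max_j s_j$. Any collection of classes holding more than $\Delta$ tasks contains a band. Otherwise each interval $(D(1-1/n)^{j+1},D(1-1/n)^j]$ contains the sizes of fewer than $n$ classes, and summing over $j\ge0$ gives at most $n^2D$ tasks.

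Let $v_1,\dots,v_n$ be the elements of the first of the three sets. In each matrix below, a task that we do not rearrange has weight one on its current expert. All unspecified entries are zero.

**The packing matrix.** Take a band with all $s_j\ge3$, and put $b=\lfloor\min_j s_j/3\rfloor$. Divide its tasks into a block of size $s_j-2b$ for each $v_j$ and a block of size $b$ for every other element. A task in the block of $v$ has weight one on the experts of the triples containing $v$. A perfect matching gives a hyperexpert of weight one with the same type as $\pi$, and we let $Y$ consist of this hyperexpert.

Let $\sigma$ be unsuccessful with $w(\sigma)=1$, and let triple $e$ receive $h_e$ tasks. Always $h_e\le s$. Since $b\ge\min_j s_j/5$, a triple that does not win has $h_e\le s-b/2\le10s/11$. Such triples hold at least $(n-1)s-(1-\delta)ns\ge\delta ns/2$ tasks. So for any nondecreasing $u$ on $[1,\infty)$,
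$$\sum_{e:\,h_e>0} h_eu(h_e)-\sum_js_ju(s_j)\le ns\big[u(s)-u((1-\tfrac1n)s)\big]-\frac{\delta ns}2\big[u(s)-u(\tfrac{10}{11}s)\big].\tag{4}$$

*Proof (of Lemma 2).* Put $u(h)=A\ln(1+\ln h)$, and let $F_0(\pi)$ be the product of $h_i!\,e^{h_iu(h_i)}$ over the classes of $\pi$. We claim that the packing matrix is an $F_0$-test. For this $u$, the right side of (4) is at most
$$2As-\frac{(2B+4)ns}{1+\ln s}.$$

Next we bound the factorials. Fix the numbers $h_e$, and put $K'=\sum_js_j$. The number of corresponding $\sigma$, multiplied by $\prod_eh_e!$, is the permanent of the $K'\times K'$ matrix in which the column of $e$ is repeated $h_e$ times. Brègman's inequality [16] bounds the permanent of a 0/1 matrix with column sums $c_l$ by $\prod_l(c_l!)^{1/c_l}$. Here each $c_l\le s$, so the permanent is at most
$$(s!)^{K'/s}\le(es)^n(s/e)^{K'}\le(es)^ne^{s}\prod_js_j!\,.$$
The last step uses $s_j!\ge(s_j/e)^{s_j}$ and $(s/s_j)^{s_j}\le e^{s-s_j}\le e^{s/n}$.

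There are at most $(es)^{Bn}$ choices of the numbers $h_e$. Since $(1+\ln s)^2\le2s$, we obtain
$$\ln\sum_{\sigma\text{ unsuccessful}}\frac{F_0(\sigma)w(\sigma)}{F_0(\pi)}\le(2A+1)s-\frac{2ns}{1+\ln s}\le-n .$$
This proves the claim.

While $U$ contains a band of classes of size at least three, replace $\pi$ by a sample for its packing matrix. Fresh experts are used, so $U$ remains a union of classes. Each unsuccessful sample doubles $P/F_0$, which starts above $e^{-O(K\ln N)}$ and never exceeds one. The process therefore stops after $O(K\ln N)$ samples, with at most $\Delta$ tasks of $U$ in classes of size at least three. The stated inequality follows because $P/F_0$ has not decreased and every factor of $F_0$ is at least one. □

*Proof (of Lemma 3).* Since $K/\lambda^2>\Delta$, there is a band of large classes. Let $s$ be its largest size. We distinguish three cases.

**Case 1: $\nu_2(\pi)<BnD$.** Choose a union $U$ of large classes with $K/\lambda^2\le|U|\le K/\lambda^2+D$, and apply Lemma 2. The number of pairs stays below $K/\lambda$. Hence each task in a new singleton or pair contributes at most $-r$ to the last two terms of (2).

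For $1\le h\le D$ we have $\frac12\ln h\le\varphi(h)/h\le\ln h+A$. Let $\Sigma=\sum h_i\ln h_i$, summed over the original classes in $U$. Then
$$\ln F(\pi')-\ln F(\pi)\le(A+1)|U|+\Delta\lambda-\tfrac12\Sigma-r(|U|-\Delta).$$
Since $\Sigma\le|U|\ln D$, Lemma 2 shows that $\ln(P/F)$ increases by at least
$$|U|\big(\ln(1+\lambda)-A-1\big)-2\Delta\lambda\ge1 .$$

**Case 2: $s>D/2$.** Use the packing matrix, and apply (4) with $u(h)=\varphi(h)/h$. The first bracket is at most $(A+2)/n$ and the second is at least $A/22$. So the right side is at most $(A+2)s-(B+2)ns$.

Neither $\nu_1$ nor $\nu_2$ can decrease, and at most $B^{ns}$ hyperexperts have nonzero weight. Thus (1) holds, and Lemma 1 applies.

**Case 3: $\nu_2(\pi)\ge BnD$ and $s\le D/2$.** We construct a different $F$-test. Each triple gets a supply of pairs, weighted so that under $F$ its expert recruits either very few tasks or about $s$ of them.

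*Choice of parameters.* Put $b=\lfloor s/\lambda^2\rfloor$. Then $\lambda=o(b)$ and $s/n=o(b)$. Let $H$ be the binary entropy in nats. We have $H(z)=z(\ln(1/z)+g(z))$, where
$$g(z)=1-\sum_{k\ge1}\frac{z^k}{k(k+1)}$$
is concave and decreasing on $[0,1]$. For $J>s$ and $0<x\le J$, define
$$\rho(x)=\frac{\varphi(x)+\frac J2H(x/J)}{x}=\frac{\ln x}{\lambda}+\frac{Ax}{D}+\frac12g(x/J)+\frac12\ln J .$$
Choose $J$ so that $\rho'(s)=0$, that is,
$$\sum_{k\ge1}\frac{(s/J)^k}{k+1}=\frac2\lambda+\frac{2As}{D}.$$
The left side decreases from infinity to zero as $J$ increases from $s$, so a solution exists. The left side is also at most $s/(2(J-s))$. Hence $J-s\le\min\{s\lambda/4,\ D/(4A)\}$, which gives
$$J\le s\lambda,\qquad J+4b\le D.$$
Take an integer $M\in[J/2-2,\,J/2]$.

Let $\omega$ be a constant to be chosen later. Put $\ln\alpha=-\rho(s)-\omega b/s$ and
$$V(x)=\varphi(x)+\tfrac J2H(x/J)+x\ln\alpha .$$
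The function $\rho(x)-(\ln x)/\lambda$ is concave, so it lies below its tangent at $s$. Writing $z=x/s$ and $d(z)=z-1-\ln z$, this says $\rho(x)\le\rho(s)-d(z)/\lambda$. Therefore $V(0)=0$ and, for $x>0$,
$$V(x)\le-bz\big(\lambda d(z)+\omega\big).\tag{5}$$

*The matrix.* Every element gets a block of $b$ tasks, except that $v_j$ gets $b$ or $b+1$. We make this choice so that the total block size $t_j$ of a triple containing $v_j$ has the parity of $s_j$. Put $x_j=s_j-t_j$, and note that $s-4b\le x_j\le 2M-2$.

Each triple also gets $M$ *reserve pairs* of tasks, and each reserve pair has its own fresh expert. We take the required tasks from the band and from
$$\nu_0=M|E|-\tfrac12\sum_jx_j$$
pairs of $\pi$. This is possible because $0\le\nu_0\le BnD$. We use at most $BnD\le K$ fresh experts.

Let $\gamma=\Gamma'(\nu_2(\pi))\le2r$. The weights are as follows.

- A task in the block of $v$ has weight $e^{-\varphi'(s)}$ on the expert of each triple containing $v$.
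- A reserve task has weight $\alpha$ on the expert of its triple, and weight $e^{(\gamma-\varphi(2))/2}$ on the expert of its pair.

No new class can have more than $J+4b\le D$ tasks.

*Factoring the weight.* Consider $\sigma$ with $w(\sigma)>0$. A reserve pair is *intact* if both its tasks use the pair's own expert, and *broken* if exactly one does. Suppose the expert of triple $e$ receives $x_e$ reserve tasks and $t_e$ block tasks.

We bound $F(\sigma)$ from above in two steps. First, we omit from $\nu_1$ and $\nu_2$ any classes belonging to experts of triples. The remaining number of pairs differs from $\nu_2(\pi)$ by at most $M|E|\le Bns\lambda$. Second, we replace $\Gamma$ by its tangent at $\nu_2(\pi)$. Since $s\le 2K/n^4$, the error is at most $(\lambda^2/K)(Bns\lambda)^2=o(b)$.

After these steps an intact pair contributes a factor of one to $F(\sigma)w(\sigma)$. The task left behind by a broken pair contributes
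$$\beta=\exp\big(\tfrac12(\gamma-\varphi(2))+\varphi(1)-r-5\ln\lambda\big)\le\lambda^{-5}.$$
So, for a number $\Theta$ that does not depend on $\sigma$,
$$F(\sigma)w(\sigma)\le\Theta\,e^{o(b)}\,\beta^{\#\text{broken}}\prod_{e\in E}\alpha^{x_e}\exp\big(\varphi(x_e+t_e)-t_e\varphi'(s)\big).\tag{6}$$

For one triple, sum $\beta^{\#\text{broken}}$ over the reserve configurations with $x_e=x$. The result is the coefficient of $\xi^x$ in $(1+2\beta\xi+\xi^2)^M$, which is at most
$$(1+\beta)^M\inf_{\xi>0}\frac{(1+\xi^2)^M}{\xi^{x}}\le e^{\beta M+MH(x/2M)}\le e^{o(b)+\frac J2H(x/J)}.$$
There are at most $J+1=e^{o(b)}$ values of $x$. Given the assignment of the block tasks, triple $e$ therefore contributes at most $\exp(o(b)+\max_xG(x,t_e))$, where
$$G(x,t)=V(x)+\varphi(x+t)-\varphi(x)-t\varphi'(s).$$

*The contribution of one triple.* Put $\theta=\delta/20$. We claim that for $0\le x\le J$ and $0\le t\le3b+1$,
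$$G(x,t)\le8(A+1)b-(1-\theta)\,\omega\min\{b,t\}.\tag{7}$$
For $t=0$ this follows from (5). For $t>0$, convexity gives $G(x,t)\le V(x)+t(\varphi'(x+t)-\varphi'(s))$. The difference of derivatives is at most $z+2A$, and it is at most $\frac12\ln((x+t)/s)$ when $x+t\le s$. We use (5) in three ranges of $z=x/s$.

- If $z\le e^{-2\omega}/2$, then $x+t\le e^{-2\omega}s$ for large $n$, so $G\le-\omega t$.
- If $|z-1|\le\theta$, then $G\le-(1-\theta)\omega b+4b(2+2A)$.
- Otherwise $z$ and $d(z)$ are bounded below by positive constants. Then $G\le bz(4-\lambda d(z))+8Ab\le-\omega b$ for large $n$.

This proves (7).

*Unsuccessful hyperexperts.* Success depends only on the block tasks, which have at most $B^{4nb}$ assignments. Take an unsuccessful one. We have $\sum_et_e\ge3nb$, and the winners hold at most $(1-\delta)n(3b+1)$ of these tasks. A winner has $t_e\le3b+1$, and any other triple has $t_e\le2.5b+1$. Since $\min\{b,t\}\ge tb/T$ whenever $b,t\le T$,
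$$\sum_e\min\{b,t_e\}\ge(1-o(1))\Big(\frac{3(1-\delta)nb}{3}+\frac{3\delta nb}{2.5}\Big)=\Big(1+\frac\delta5-o(1)\Big)nb .$$
By (7) and the choice of $\theta$,
$$\sum_{\sigma\text{ unsuccessful}}F(\sigma)w(\sigma)\le\Theta\exp\big(C_1nb-(1+\delta/10)\,\omega nb\big),\tag{8}$$
where $C_1$ depends only on $A$ and $B$.

*The set $Y$.* Fix a perfect matching. Let its triple containing $v_j$ receive its three blocks and any $x_j/2$ of its reserve pairs, and leave all other reserve pairs intact. This produces classes of sizes $s_1,\dots,s_n$ and exactly $\nu_0$ intact pairs. The resulting hyperexperts thus have the same type as $\pi$, and we let $Y$ be the set of them.

For these hyperexperts, (6) is an equality without the error factor. Also $\ln\binom M{x_j/2}\ge\frac J2H(x_j/J)-O(\lambda)$. Hence
$$F(\pi)w(Y)\ge\Theta\exp\Big(\sum_jG(x_j,t_j)-O(n\lambda)\Big).$$
For $x\in[s/2,s]$ we have $\rho'(x)\le(A+1)/s$ and $\varphi'(x)-\varphi'(s)\ge-(A+1)$. Since $s-x_j\le4b$ and $t_j\le4b$, it follows that $G(x_j,t_j)\ge-\omega b-8(A+1)b$. Therefore
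$$F(\pi)w(Y)\ge\Theta\exp(-C_2nb-\omega nb),\qquad C_2=8A+9.\tag{9}$$

Neither $C_1$ nor $C_2$ depends on $\omega$. With $\omega=10(C_1+C_2+2)/\delta$, the left side of (8) is at most $e^{-2nb}$ times the left side of (9). Rounding each nonzero entry to a rational within a factor $e^{1/K}$ changes this ratio by at most $e^2$. The rounded matrix can be computed in polynomial time and satisfies (1), so Lemma 1 completes the proof. □
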